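\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mechanism}[theorem]{Mechanism}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{{\bf 1}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Truthful and Almost Fair Division of Many Goods\\
among Three or More Risk-Averse Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Tamuz gave a fair cake cutting mechanism in which no
risk-averse player gains by lying. Their analogue for indivisible goods
is almost fair with probability one, but a risk-averse player can
manipulate it. We show that for every fixed $k\ge 3$ the two properties
can be had together. Our mechanism allocates all $n$ goods among $k$
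additive players, without money, and is exactly truthful for every
concave attitude to risk. For real utilities in a fixed interval
$[1,M]$, each truthful player receives a $(1-o(1))/k$ share with
probability one, as $n\to\infty$. The relative error is
$O(1/\log\log n)$, and a variant achieves $O(n^{-1/3})$ for utilities in
$\{1,\ldots,M\}$. We do not claim computational efficiency.

For real utilities the third player is necessary: with two players the
best such guarantee tends to $1/(1+\sqrt M)$. For integer utilities, two
players can each be guaranteed half of the total up to an additive
$O(M^2)$.
\end{abstract}

\section{Introduction}
Randomization helps to divide goods truthfully. If every good goes to
each of $k$ players with probability $1/k$, then nobody can change her
expected share, and the designer is free to correlate the goods so that
every outcome is nearly fair. These correlations depend on what the
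players declare. A player who cares about risk may therefore lie in order
to obtain better ones.

In this paper we ask whether this incentive can be removed without giving
up the guarantee on every outcome. For many goods with bounded real
utilities, it can be removed if and only if there are at least three
players.

\subsection{Background}
Let $\C$ be a set of $n$ indivisible goods. Player $i$ has a nonnegative
additive measure $\mu_i$ on $\C$. A \emph{mechanism} maps the declared
measures to a random partition $C_1,\ldots,C_k$ of all of $\C$, and
player $i$ receives the bundle $C_i$.

The simplest mechanism assigns the goods independently and uniformly. It
was studied by Lipton et al.~\cite{LMMS} and Caragiannis et
al.~\cite{CKKK}. It is nearly fair with high probability, but it may
leave a player with nothing. Mossel and Tamuz~\cite{MT} obtained a
guarantee that holds with probability one. For utilities in
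$\{1,\ldots,M\}$ they group the goods into \emph{bins} with the same
vector of declared values, split each bin evenly at random, and assign
the leftovers independently. A truthful player then falls short of
$\mu_i(\C)/k$ by at most $M^{k+1}$.

Much stronger guarantees of this kind are now known. Bu and
Tao~\cite{BT} bound the envy by a number of goods that depends only on
$k$. Babaioff, Feige and Manaker Morag~\cite{BFM} and Ma, Tao and
Wang~\cite{MTW} guarantee fractions of the maximin share. All of these
results concern truthfulness in expectation, that is, risk-neutral
players.

Deterministic mechanisms involve no risk, but they are very limited.
For two players with unrestricted additive utilities, Amanatidis et
al.~\cite{ABCM} characterized the truthful ones and showed that they are
far from fair. Babaioff and Manaker Morag~\cite{BM} reached a similar
conclusion for more players, assuming neutrality and non-bossiness.

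\subsubsection{Truthfulness and risk}
\begin{definition}
A mechanism is \emph{truthful under risk aversion} if for every player
$i$, all declarations of the others, every true measure $\mu_i$ and every
nondecreasing concave $\phi:\mathbb R\to\mathbb R$, declaring $\mu_i$
maximizes $\E[\phi(\mu_i(C_i))]$.
\end{definition}

Players declare only their measures; the mechanism is not told $\phi$.
This notion was studied for mechanisms with payments by Dughmi and
Peres~\cite{DP} and by Hoefer, Kesselheim and V\"ocking~\cite{HKV}. There
the payments can insure the players, whereas we have no money. The notion
is stronger than truthfulness in expectation, and differs from the
relaxation of truthfulness that has a similar name in~\cite{BST}.

The fair mechanism for a divisible cake in~\cite{MT}, found independently
by Chen et al.~\cite{CLPP}, is truthful under risk aversion: the truth
yields exactly $1/k$, and any lie yields a lottery with mean $1/k$. The
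bin mechanism is not. Suppose that $k$ divides $n$ and that all values
are $1$, except that player 1 values one good at $2$. If she hides this,
there is a single bin and there are no leftovers. Her mean is unchanged,
and her variance falls from $(k+3)(k-1)/k^2$ to $(k-1)/k^2$.

\subsection{Our Results}
\subsubsection{Three or More Players}
Our main result, Theorem~\ref{thm:real}, is a mechanism for fixed
$k\ge3$ and large $n$ that is truthful under risk aversion and gives each
good to each player with probability $1/k$. If player $i$ is truthful and
her utilities are real numbers in $[1,M]$, then with probability one
\[
 \mu_i(C_j)=\Bigl(1+O\Bigl(\frac{Mk\log k}{\log\log n}\Bigr)\Bigr)
 \frac{\mu_i(\C)}{k}\qquad\mbox{for all } j.
\]
The mechanism uses only the players' rankings of the goods. In the
integer model of~\cite{MT} we improve the relative error to
$O(kM^{k+1}n^{-1/3})$ (Theorem~\ref{thm:integer}). We know of no earlier
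mechanism in either model, for general $M$, that is truthful under risk
aversion and asymptotically fair in every outcome.

We first design a separate lottery over bundles for each player, with the
right incentives. We then prove that these lotteries are exactly the
marginals of a single random partition. The second step needs $k\ge3$:
an imbalance in one bundle is then spread over at least two others, and
so it contracts.

Our errors are larger than those known for risk-neutral players. The
mechanism differs from independent assignment only on a very small amount
of probability, so it eliminates the unfair outcomes but does not reduce
the typical fluctuations. It can be computed by a linear program of
exponential size. We do not know whether the rates are optimal.

\subsubsection{Two Players}
For two players with real utilities in $[1,M]$, no mechanism that is
truthful under risk aversion guarantees both a share above
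$1/(1+\sqrt M)$, and this is tight up to $1/n$
(Theorem~\ref{thm:two}). The same proof shows, for every $k$, that our
main result cannot be obtained by forming bundles and then permuting them
uniformly, as is done for the cake in~\cite{MT}. For integer utilities
the obstruction disappears, and two players can be served with additive
error $M^2+M/2$ (Proposition~\ref{prop:two}).

\section{Three or More Players}
\subsection{A Lottery for a Single Player}
Fix $k\ge 3$. Let $S_1,\ldots,S_k$ be the partition obtained by assigning
the goods independently and uniformly. For a function $f$ on subsets of
$\C$ we write $\E f=\E[f(S_1)]$. A random bundle \emph{has density} $f$
if it equals each set $S$ with probability $f(S)\P[S_1=S]$. For
$a\in\C$ let
\[
 \chi_a(S)=\frac{k\one_{a\in S}-1}{\sqrt{k-1}}.
\]
These functions and the constant $1$ are orthonormal, and
$\chi_a^2\le k-1$.

For a partition $\Pi$ of $\C$ into \emph{blocks}, define
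\[
 d_S(X)=|S\cap X|-|X|/k,\qquad
 \Delta_\Pi(S)=\sum_{X\in\Pi}|d_S(X)|.
\]
Note that $d_S$ is additive and that $|d_S(X)|\le|X|$.

The construction has three parameters: a tolerance $t>0$, a bound $N$ on
the number of blocks, and a number $m$ of partitions per player. We
assume that
\begin{equation}\label{eq:param}
 t^2\ge 8n\bigl(N+2\ln(60mnk^3)\bigr),
\end{equation}
and set $\Lambda=21nk^2$ and $\eta=k^2m2^Ne^{-t^2/(8n)}$. Then
\eqref{eq:param} gives
\begin{equation}\label{eq:small}
 8m\Lambda^2\eta\le1.
\end{equation}
All partitions into blocks below have at most $N$ blocks. If a random set
$R$ includes the goods independently, then Hoeffding's
inequality~\cite{H} and a union bound over the signs of the terms give
\begin{equation}\label{eq:hoeffding}
 \P\Bigl[\sum_{X\in\Pi}\bigl||R\cap X|-\E|R\cap X|\bigr|>t/4\Bigr]
 \le 2^Ne^{-t^2/(8n)}.
\end{equation}

A player's lottery will be $S_1$ conditioned on $\Delta_\Pi\le t$,
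corrected so that each good still has probability exactly $1/k$.

\begin{lemma}\label{lem:density}
For each $\Pi$ there is a unique $\ell_\Pi=c_0+\sum_ac_a\chi_a$ such that
$f_\Pi=\ell_\Pi\one_{\Delta_\Pi\le t}$ satisfies $\E f_\Pi=1$ and
$\E[f_\Pi\chi_a]=0$ for all $a$. Moreover $|\ell_\Pi-1|\le\Lambda\eta$,
and $c_a=c_{a'}$ whenever $a$ and $a'$ lie in blocks of the same size.
\end{lemma}
\begin{proof}
Put $\chi_0=1$. The conditions read $(I-A)c=(1,0,\ldots,0)$, where
$A_{ab}=\E[\chi_a\chi_b\one_{\Delta_\Pi>t}]$. By~\eqref{eq:hoeffding},
$|A_{ab}|\le k\eta$, so the norm of $A$ on $\ell^1$ is at most
$2nk\eta\le1/2$. Hence the solution is unique and lies within
$\ell^1$-distance $4nk\eta$ of $(1,0,\ldots,0)$. This gives the bound on
$\ell_\Pi$. By uniqueness, $c$ is invariant under the permutations of
$\C$ that preserve $\Pi$, which gives the last claim.
\end{proof}

In particular $\ell_\Pi\ge1/2$, and $f_\Pi$ is a density. We now let the
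player choose $\Pi$, within limits.

\begin{definition}
A \emph{frame} is a partition of $\C$ into \emph{cells}, together with a
block size for each cell that divides its cardinality. A partition
\emph{fits} the frame if it splits each cell into blocks of that size. It
is \emph{sorted} for $\mu$ if each cell is listed in nonincreasing order
of $\mu$, with ties broken in any way, and cut into consecutive blocks.
\end{definition}

The next lemma is in the spirit of Hoeffding's convex comparison of
sampling with and without replacement~\cite{H}.

\begin{lemma}\label{lem:sort}
Let $\phi$ be concave. Among the partitions that fit a given frame, every
partition that is sorted for $\mu$ maximizes
$\E[f_\Pi(S_1)\phi(\mu(S_1))]$.
\end{lemma}
\begin{proof}
Fix the lists that define the sorted partition. Let $X,Y$ be two blocks
of $\Pi$ in the same cell, and let $\Pi'$ replace them by the top half
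$H$ and the bottom half $L$ of $X\cup Y$. Finitely many such steps sort
the cell, so it suffices to show that $\Pi'$ is at least as good as
$\Pi$. The two partitions differ by a permutation of $X\cup Y$, on which
$c_a$ is constant. Hence $\ell_{\Pi'}=\ell_\Pi$.

We have $|H\cap X|=|L\cap Y|$ and $|H\cap Y|=|L\cap X|$. Match $H\cap X$
with $L\cap Y$ to form pairs of the first kind, and $H\cap Y$ with
$L\cap X$ to form pairs of the second kind. Write $S=S_1$, and condition
on $S\setminus(X\cup Y)$ and on the number of goods that $S$ takes from
each pair. This fixes $\ell_\Pi(S)>0$.

For each pair $p$ from which $S$ takes exactly one good, let $\sigma_p=1$
if that good is in $H$ and $\sigma_p=-1$ otherwise. These signs are
independent and uniform, and
\[
 \mu(S)=\mbox{const}+\sum_pg_p\sigma_p,\qquad g_p\ge0.
\]
Let $x$ and $y$ be the sums of the signs of the first and second kinds.
Then $|S\cap H|-|S\cap L|=x+y$ and $|S\cap X|-|S\cap Y|=x-y$. Since
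$|u+z/2|+|u-z/2|=\max(2|u|,|z|)$, there is a nonincreasing function
$\psi$ such that
\[
 \one_{\Delta_{\Pi'}\le t}=\psi(|x+y|),\qquad
 \one_{\Delta_{\Pi}\le t}=\psi(|x-y|).
\]
The difference $W(x,y)=\psi(|x+y|)-\psi(|x-y|)$ is odd in each variable,
and is nonpositive for $x,y>0$. Let $F(x,y)$ be the conditional
expectation of $\phi(\mu(S))$ given $x$ and $y$. We must show that the
mean of $WF$ is nonnegative. This mean is
\[
 \sum_{x,y>0}\P[x]\,\P[y]\,W(x,y)
 \bigl(F(x,y)-F(-x,y)-F(x,-y)+F(-x,-y)\bigr).
\]

Given $x$, the positive signs of the first kind form a uniform subset of
a given size. For $x>0$ we can couple the subsets for $x$ and $-x$ so
that the first contains the second. Their contributions to $\mu(S)$, with
the constant included, then satisfy $\alpha\ge\alpha'$. Independently we
obtain contributions $\beta\ge\beta'$ for $y$ and $-y$. By concavity,
\[
 \phi(\alpha+\beta)-\phi(\alpha'+\beta)-\phi(\alpha+\beta')
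 +\phi(\alpha'+\beta')\le0.
\]
Thus every term of the sum is nonnegative.
\end{proof}

\subsection{Truthful Mechanisms}
\subsubsection{From lotteries to a partition}
\begin{definition}
A \emph{scheme} gives each player $i$ a list of $m$ frames, which depend
only on the declarations of the other players, and partitions
$\Pi_i^1,\ldots,\Pi_i^m$ that fit these frames and are sorted for her own
declaration. Write $\Delta_i^\tau=\Delta_{\Pi_i^\tau}$. The scheme is
\emph{compatible} if at every profile of declarations, for all $i\ne j$
and all $\tau$, there is a $\tau'$ such that
\begin{equation}\label{eq:compatible}
 \Delta_j^{\tau'}(S)\le\Delta_i^\tau(S)+t/2
 \qquad\mbox{for all }S\subseteq\C.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:coupling}
Let $k\ge3$, assume~\eqref{eq:param}, and fix a compatible scheme. At
every profile there is a random partition $C_1,\ldots,C_k$ of $\C$ in
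which each $C_i$ has density $f_i=\frac1m\sum_\tau f_{\Pi_i^\tau}$.
\end{theorem}

We prove this in Appendix~\ref{app:coupling}.

\begin{mechanism}\label{mech:main}
Apply a compatible scheme to the declared measures. Allocate the goods by
a random partition with the densities given in
Theorem~\ref{thm:coupling}.
\end{mechanism}

\begin{proposition}\label{prop:truth}
Mechanism~\ref{mech:main} is truthful under risk aversion, and gives each
good to each player with probability $1/k$. With probability one, for
every $j$ there is a $\tau$ with $\Delta_j^\tau(C_j)\le t$.
\end{proposition}
\begin{proof}
Player $i$ cannot affect her frames, and the truth makes each
$\Pi_i^\tau$ sorted for $\mu_i$. Truthfulness follows by averaging
Lemma~\ref{lem:sort} over $\tau$. The other claims follow from
Lemma~\ref{lem:density}.
\end{proof}

Lemma~\ref{lem:sort} also applies to $\phi(x)=-x^2$. So the truth
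minimizes a player's variance, just as it does for the cake in~\cite{MT}.

\subsubsection{Real utilities}
Condition~\eqref{eq:compatible} holds if a partition of player $i$ nearly
refines one of player $j$. We need this in both directions, although no
player's cells may depend on her own declaration. To break the circle we
use different scales on different parts of $\C$ and rotate the scales.
The rotation recalls the shifting technique of Hochbaum and
Maass~\cite{HM}, and the partitions are a variant of Bentley's $k$-d
trees~\cite{B}.

\begin{theorem}\label{thm:real}
Let $k\ge3$, let $n$ be sufficiently large in terms of $k$, and let $m$
be the largest integer with $m^{(k+1)^m}\le\sqrt n$. There is a mechanism
for arbitrary nonnegative utilities that is truthful under risk aversion
and gives each good to each player with probability $1/k$. If player $i$
is truthful, then with probability one
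\[
 \Bigl|\mu_i(C_j)-\frac{\mu_i(\C)}k\Bigr|
 \le\frac{6n}{m}\max_{a\in\C}\mu_i(a)\qquad\mbox{for all }j.
\]
\end{theorem}

Here $m=(1+o(1))\ln\ln n/\ln(k+1)$. For utilities in $[1,M]$ the relative
error is at most $6kM/m$.

\begin{proof}
Turn each declaration into a ranking of the goods, from best to worst,
breaking ties by a fixed order. A \emph{segment} is an initial segment of
one of these $k$ rankings. It \emph{splits} a set if it contains some but
not all of its goods.

\paragraph{The scheme.}
Let $q_1=m$ and $q_{s+1}=q_s^{k+1}$, so that
$mq_m^k\le m^{(k+1)^m}\le\sqrt n$. Let $P$ be the largest multiple of
$q_m^k$ with $mP\le n$. Fix $m$ disjoint \emph{parts} of $P$ goods each.
The remaining goods, fewer than $\sqrt n$, always form one cell with a
single block.

For player $i$, a part is partitioned \emph{at scale} $s\le m$ in $k$
rounds, one for each player, with $i$ last. In a player's round, every
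current piece is sorted by her ranking and cut into $q_s$ equal
consecutive pieces. The pieces before the last round are the cells, and
the final $q_s^k$ pieces are the blocks. The cells do not depend on the
declaration of $i$, and the blocks are sorted for it.

In $\Pi_i^\tau$, part number $p$ is partitioned at the scale
$s\in\{1,\ldots,m\}$ with $s\equiv p+\tau\pmod m$. We take
$N=\lfloor\sqrt n\rfloor+1$ and $t=4n/m$. These satisfy~\eqref{eq:param}
for large $n$.

We use the following property twice.
\begin{quote}
$(*)$ In a part partitioned at scale $s$, the blocks split by a given
segment contain at most $P/q_s$ goods.
\end{quote}
Indeed, in the round that uses the segment's ranking, it splits at most
one of the $q_s$ pieces cut from each current piece. Subsets of unsplit
pieces remain unsplit.

\paragraph{Compatibility.}
Consider one part, partitioned at scale $s+1$ for $i$ and at scale $s$
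for $j$. The partition of $j$ is made by $q_s^k-1$ cuts, each along a
segment. A block of $i$ that none of these segments splits lies inside a
block of $j$. By $(*)$, the other blocks of $i$ contain at most
$q_s^kP/q_{s+1}\le P/m$ goods. So, by the triangle inequality, the
contribution of this part to the discrepancy $\Delta$ of $j$ exceeds its
contribution to that of $i$ by at most $P/m$.

Now take $\tau'\equiv\tau-1$. The comparison above applies to every part
except the one that has scale $1$ in $\Pi_i^\tau$, and that part
contributes at most $P$. Thus
\[
 \Delta_j^{\tau'}(S)\le\Delta_i^\tau(S)+(m-1)P/m+P
 \le\Delta_i^\tau(S)+t/2 ,
\]
and Proposition~\ref{prop:truth} applies.

\paragraph{Fairness.}
With probability one, $\Delta_j^\tau(C_j)\le t$ for some $\tau$. By
$(*)$, the blocks of $\Pi_j^\tau$ split by a segment $I$ contain at most
$P+\sqrt n$ goods. Hence $|d_{C_j}(I)|\le t+P+\sqrt n\le 6n/m$. If $i$ is
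truthful, then each set $\{a:\mu_i(a)>x\}$ is a segment. The theorem
follows from
\begin{equation}\label{eq:layers}
 \mu_i(C_j)-\frac{\mu_i(\C)}k
 =\int_0^{\max_a\mu_i(a)}d_{C_j}(\{a:\mu_i(a)>x\})\,dx .
\end{equation}
\end{proof}

The theorem cannot be extended to all nondecreasing $\phi$. In that case
the truth would stochastically dominate every lie while having the same
mean, so all declarations would give a player the same distribution of
value. Take a possible bundle $S$ of hers with $|S|\le n/k$, and let her
true utilities be $1$ on $S$ and $M$ elsewhere. With positive probability
her truthful share would then be at most $1/(1+(k-1)M)$.

\subsubsection{Integer utilities}
With finitely many values, the players can have almost the same blocks,
and one scale is enough.

\begin{theorem}\label{thm:integer}
Let $k\ge3$ and let $n$ be sufficiently large in terms of $k$. For
utilities in $\{1,\ldots,M\}$ there is a mechanism with the properties in
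Theorem~\ref{thm:real}, with the error bound replaced by
$12M^{k+1}\lceil n^{2/3}\rceil$.
\end{theorem}
\begin{proof}
Let $B=\lceil n^{2/3}\rceil$ and fix an order of $\C$. For player $i$,
group the goods by the vector of values that the others declare. From
each group set aside its first few goods, fewer than $B$, so that $B$
divides the number that remain. What remains of each group is a cell with
block size $B$. All the goods set aside form one further cell with a
single block.

There are at most $M^k$ bins. An index $\tau$ specifies a number
$r_b\in\{0,\ldots,B-1\}$ for each possible bin $b$, so $m=B^{M^k}$. To
form $\Pi_i^\tau$, sort each cell by the declaration of $i$. Tied goods
belong to the same bin $b$. List them in the fixed order, and then move
the first $r_b$ of them, or all if there are fewer, to the end of the
tie.

Number all the goods of bin $b$ by $1,\ldots,n_b$ in the fixed order.
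Those after the first $2B$ are neither set aside nor moved. Hence there
is a residue $\theta_b$ modulo $B$ such that every run
\[
 \{x+1,\ldots,x+B\},\qquad 2B\le x\le n_b-B,\quad x\equiv\theta_b,
\]
is a block. These runs cover all but at most $4B$ goods of the bin. By
choosing $r_b$ we can give $\theta_b$ any value, without affecting the
other bins.

Given $i$, $j$ and $\tau$, choose $\tau'$ so that $j$ has the same
residues as $i$. The runs are then common blocks, and so
$\Delta_j^{\tau'}\le\Delta_i^\tau+4BM^k$. The scheme is therefore
compatible for $t=8BM^k$. We have $t^2/(8n)\ge8M^{2k}n^{1/3}$ and
$\ln m=M^k\ln B$, and we may take $N\le n^{1/3}+1$. So~\eqref{eq:param}
holds for large $n$, uniformly in $M$.

Finally, if $\Delta_j^\tau(C_j)\le t$ and $I$ is a union of bins, then
$|d_{C_j}(I)|\le t+4BM^k=12BM^k$. The bound follows
from~\eqref{eq:layers}.
\end{proof}

\section{Two Players}
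\subsection{Real utilities}
With two players, one bundle determines the other. A single lottery must
then respect the incentives of both.

\begin{theorem}\label{thm:two}
Let $k=2$, and let the utilities range over the real interval $[1,M]$,
where $M>1$. Suppose that a mechanism is truthful under risk aversion,
and that at every truthful profile $\mu_i(C_i)\ge\alpha\mu_i(\C)$ holds
with probability one for both players. Then $\alpha\le1/(1+\sqrt M)$.
\end{theorem}

The bound is attained up to $1/n$ by letting player 1 take her favorite
$q=\lfloor n/(1+\sqrt M)\rfloor$ goods. The two shares are then at least
$q/n$ and $(n-q)/(n-q+Mq)$.

Write $v,w$ for the two declarations, and $L_{v,w}(S)=\P[C_1=S]$. Call a
declaration \emph{generic} if its $n$ values are linearly independent
over the rationals. The first half of the next proof is a version of
Gibbard's observation that truthful lotteries respond only locally to a
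change of ranking~\cite{G}.

\begin{lemma}\label{lem:rectangle}
Let $v,v',w,w'$ be generic, where $v'$ differs from $v$, and $w'$ from
$w$, only at the good $a$. Let $S\subseteq\C$. Suppose that there is no
$T$ for which $u(S)-u(T)$ changes sign both when $u$ moves from $v$ to
$v'$ and when $u$ moves from $w$ to $w'$. Then
\[
 L_{v,w}(S)+L_{v',w'}(S)=L_{v',w}(S)+L_{v,w'}(S).
\]
\end{lemma}
\begin{proof}
Fix the declaration of player 2, and let $D$ be the change in $L$ when
player 1 moves from $u$ to $u'$. Then $\sum_TD(T)=0$, and truthfulness
gives, for every $x$,
\begin{equation}\label{eq:ic}
 \sum_TD(T)\min(u(T),x)\le0\le\sum_TD(T)\min(u'(T),x).
\end{equation}
If $u$ and $u'$ induce the same strict order on sets, then $D=0$.
Otherwise let $T$ be the lowest set with $D(T)\ne0$. Taking $x$ just
above $u(T)$ gives $D(T)>0$, and taking $x$ just above $u'(T)$ gives
$D(T)<0$.

So along the line from $v$ to $v'$ the lottery changes only at the
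finitely many points $p$ where some sets are tied. Let $u,u'$ tend to $p$
from opposite sides in~\eqref{eq:ic}. We find that the jump $D$ sums to
zero over each class of sets of equal value at $p$. By genericity there
is a single vector $d$, with $d_a=1$, such that two distinct sets are
tied at $p$ exactly when their indicator vectors differ by $\pm d$. Thus
each class is a singleton or such a pair. Taking complements, the same
statements hold for player 2.

The difference of the two sides of the lemma is therefore a sum of mixed
jumps $J$, one for each pair of tie points on the two lines. Let $d$ and
$e$ be the vectors of such a pair. Then $J$ sums to zero over every class
of either point. If $d=e$, the hypothesis says that $S$ is a singleton
class, and so $J(S)=0$.

If $d\ne e$, then $J=0$. Otherwise its support has a member $T$ that
contains $a$. The support must then include the set with indicator vector
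$\one_T-d$, which omits $a$, and hence the set with indicator vector
$\one_T-d+e$, which contains $a$. Repeating this, $\one_T+r(e-d)$ is a
zero-one vector for every integer $r\ge0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $1<\rho<\sqrt M$. Choose $3n$ rationally independent numbers
$l_a,c_a,h_a$ in $[1,M]$ with $c_a\ge\rho l_a$ and $h_a\ge\rho c_a$.
Start from $v=w=c$, and fix $S$ with $L_{c,c}(S)>0$.

We treat the goods one at a time. If $a\in S$, let $v'$ lower $v_a$ to
$l_a$ and let $w'$ raise $w_a$ to $h_a$. If $a\notin S$, let $v'$ raise
$v_a$ to $h_a$ and let $w'$ lower $w_a$ to $l_a$. We will make one of the
two changes. All changes go in these directions, so for every $T$ the
function $g(u)=u(S)-u(T)$ satisfies
\[
 g(v')\le g(v)\le g(c)\le g(w)\le g(w')
\]
at every step. Hence Lemma~\ref{lem:rectangle} applies, and one of the
two changes keeps the probability of $S$ positive. We make that change.

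At the end $w_a\ge\rho v_a$ on $S$, and $v_a\ge\rho w_a$ off $S$. Thus
\begin{equation}\label{eq:cross}
 w(S)\,v(\C\setminus S)\ge\rho^2\,v(S)\,w(\C\setminus S).
\end{equation}
Dividing by $v(\C)w(\C)$ and using the guarantee, we get
$(1-\alpha)^2\ge\rho^2\alpha^2$. Now let $\rho\to\sqrt M$.
\end{proof}

The derivation of~\eqref{eq:cross} also applies, for any $k$, to a
mechanism in which $C_1$ and $C_2$ always have the same distribution: fix
the other declarations. By~\eqref{eq:cross}, the shares $v(S)/v(\C)$ and
$w(S)/w(\C)$ cannot both tend to $1/k$. So in Theorem~\ref{thm:real} it
is necessary that different players face different lotteries.

\subsection{Integer utilities}
The proof above needs generic values. With bounded integers there are
many ties, and we can break the ties of one player in favor of the other.
For $\sigma\in\{-1,1\}^\C$ write $v\cdot\sigma=\sum_av_a\sigma_a$.

\begin{mechanism}\label{mech:two}
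Among the $\sigma$ that minimize $|v\cdot\sigma|$, choose one that
minimizes $|w\cdot\sigma|$. Split the goods by their signs, and assign
the two bundles by a fair coin.
\end{mechanism}

\begin{proposition}\label{prop:two}
Mechanism~\ref{mech:two} is truthful under risk aversion. For utilities
in $\{1,\ldots,M\}$, a truthful player $i$ always has
$|\mu_i(C_i)-\mu_i(\C)/2|\le M^2+M/2$.
\end{proposition}
\begin{proof}
Player $i$ receives $(\mu_i(\C)\pm\mu_i\cdot\sigma)/2$ with equal
probabilities, so she weakly prefers a smaller $|\mu_i\cdot\sigma|$. The
truth minimizes this over a set that she cannot affect.

A greedy choice of signs shows that $|v\cdot\sigma|\le M$. For $w$ we use
the standard Steinitz argument, as in~\cite{EW}. Order the terms
$v_a\sigma_a$ by taking a negative term when the partial sum is positive,
and a positive term otherwise, for as long as this is possible. After
that the sum moves monotonically to $v\cdot\sigma$. So the partial sums
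form a walk on $\{-M,\ldots,M\}$.

Erasing the loops of this walk divides the goods into a remainder of at
most $2M$ goods, and sets of at most $2M+1$ goods with signed $v$-sum
zero. Suppose that $w\cdot\sigma>M(2M+1)$. Then one of these sets has
signed $w$-sum in $(0,M(2M+1)]$. Reversing its signs preserves
$v\cdot\sigma$ and reduces $|w\cdot\sigma|$, a contradiction. The case
$w\cdot\sigma<-M(2M+1)$ is symmetric.
\end{proof}

\appendix
\section{Existence of a random partition with the prescribed bundles}
\label{app:coupling}
We must couple $k$ random indicator vectors so that their sum is
constant. For real random variables this kind of problem is known as
joint mixability~\cite{WW}. We first solve it with a signed density, and
then obtain a nonnegative one by iteration.

For a function $G$ on ordered partitions, let $\mathcal MG$ be the tuple
of its marginals,
\[
 (\mathcal MG)_i(S)=\E[G(S_1,\ldots,S_k)\mid S_i=S].
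\]
Call a tuple $e=(e_1,\ldots,e_k)$ of functions on sets \emph{admissible}
if the means $\E e_i$ are equal and $\sum_i\E[e_i\chi_a]=0$ for every
$a$. Each $\mathcal MG$ is admissible, because $\sum_i\chi_a(S_i)=0$. The
tuple $f=(f_1,\ldots,f_k)$ is admissible by Lemma~\ref{lem:density}. All
norms below are maximum norms or the corresponding operator norms.

\begin{lemma}\label{lem:signed}
If $k\ge3$ and $e$ is admissible, then there is a real function $G_e$
with $\mathcal MG_e=e$ and $\|G_e\|\le\Lambda\|e\|$.
\end{lemma}
\begin{proof}
We use the orthonormal basis $\chi_U=\prod_{a\in U}\chi_a$, in which
$\chi_U$ has degree $|U|$; see~\cite{OD}. For $j\ne i$ let
$Tg(S)=\E[g(S_j)\mid S_i=S]$. Given $S_i$, each good outside it belongs
to $S_j$ independently with probability $1/(k-1)$. Hence $\|T\|\le1$ and
$T\chi_U=(-1/(k-1))^{|U|}\chi_U$.

Let $Q_1$ and $Q$ be the projections onto degree one and onto degrees at
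least two. By Cauchy--Schwarz and Parseval, $\|Q_1\|\le\sqrt{n(k-1)}$.
For an integer $s\ge0$ put $y=n(k-1)^{1-2s}$. If $y\le1$, the same
argument gives
\[
 \|T^sQ\|^2\le\sum_{r\ge2}\binom nr(k-1)^{(1-2s)r}
 \le\sum_{r\ge2}\frac{y^r}{r!}\le y^2.
\]
If $y>1$, then $T^sQ=T^s-\E-T^sQ_1$ has norm at most $2+\sqrt y\le3y$.
Since $k\ge3$, it follows that
\[
 \sum_{s\ge0}(k-1)^s\|T^sQ\|\le3n(k-1)\sum_{s\ge0}(k-1)^{-s}\le6nk.
\]
Summing geometric series, $I+(k-1)T$ has an inverse of norm at most $6nk$
on the range of $Q$. Likewise $I-T$ has an inverse on the functions of
mean zero, namely $\frac{k-1}{k}Q_1+\sum_sT^sQ$, of norm at most $7nk$.

Let $\bar e=\frac1k\sum_ie_i$. By admissibility,
$\bar e=\E\bar e+Q\bar e$ and each $e_i-\bar e$ has mean zero. Define
\[
 g_i=(I-T)^{-1}(e_i-\bar e),\qquad h=(I+(k-1)T)^{-1}Q\bar e,
\]
and $G_e=\E\bar e+\sum_i(g_i+h)(S_i)$. As $\sum_ig_i=0$,
\[
 (\mathcal MG_e)_i=\E\bar e+(I-T)g_i+(I+(k-1)T)h=e_i.
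\]
Finally, $\|G_e\|\le(1+k(14nk+6nk))\|e\|\le\Lambda\|e\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
We need a function $H\ge0$ with $\mathcal MH=f$. It is then the density
of the required partition with respect to $(S_1,\ldots,S_k)$.

Let $\Psi(S)=\max_{i,\tau}\Delta_i^\tau(S)$ and $K=\{S:\Psi(S)\le t\}$.
By Lemma~\ref{lem:density}, each value of $f_i$ is either zero or in
$[1/(2m),2]$, and $|f_i-1|\le\Lambda\eta$ on $K$.

\paragraph{Contraction.}
Call a partition \emph{regular for $i$} if
\begin{equation}\label{eq:regular}
 \Delta_l^\tau(S_j)\le\tfrac12\Delta_l^\tau(S_i)+t/4
 \qquad\mbox{for all }j\ne i\mbox{ and all }l,\tau.
\end{equation}
For $j\ne i$ we have $\E[d_{S_j}(X)\mid S_i]=-d_{S_i}(X)/(k-1)$.
By~\eqref{eq:hoeffding} and a union bound, given any value of $S_i$, the
partition is regular for $i$ with probability at least $1-\eta$. Such a
partition has three properties.
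\begin{enumerate}
\item If $S_i\in K$, then every $S_j\in K$.
\item If $S_i\notin K$, then $\Psi(S_j)<\Psi(S_i)$ for every $j\ne i$.
\item If $f_i(S_i)>0$, then $f_j(S_j)>0$ for every $j$.
\end{enumerate}
The first two follow from $\Psi(S_j)\le\Psi(S_i)/2+t/4$. For the third,
take $\tau$ with $\Delta_i^\tau(S_i)\le t$. By compatibility,
$\Delta_j^{\tau'}(S_i)\le3t/2$ for some $\tau'$, and
then~\eqref{eq:regular} gives $\Delta_j^{\tau'}(S_j)\le t$.

\paragraph{An approximate solution.}
Let $E_0$ be the set of partitions with all bundles in $K$. For $i\ge1$,
let $E_i$ be the set of partitions that are regular for $i$ and have
$S_i\notin K$. By property 2, the sets $E_0,\ldots,E_k$ are disjoint.
Given a function $G$ and a tuple $e$, define
\[
 H[G,e]=G\,\one_{E_0}+\sum_{i=1}^ke_i(S_i)\,\one_{E_i}.
\]
On a partition that is regular for $i$, this equals $G$ if $S_i\in K$,
and equals $e_i(S_i)$ otherwise. Therefore, if $\|G\|,\|e\|\le\gamma$,
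\begin{equation}\label{eq:approx}
 (\mathcal MH[G,e])_i\ \mbox{ is within $2\eta\gamma$ of }\
 \begin{cases}(\mathcal MG)_i&\mbox{on }K,\\ e_i&\mbox{off }K.\end{cases}
\end{equation}

Put $H_0=H[1,f]$, and let $Z$ be the set where $H_0>0$. On $Z$ we have
$H_0\ge1/(2m)$. We also have $f_j(S_j)>0$ for all $j$ on $Z$: on $E_0$
because $f_j$ is positive on $K$, and elsewhere by property 3.
By~\eqref{eq:approx}, the error $e^1=f-\mathcal MH_0$ satisfies
$\|e^1\|\le\Lambda\eta+4\eta\le2\Lambda\eta$.

\paragraph{Removing the error.}
For $r\ge1$ define
\[
 H_r=H[G_{e^r},e^r],\qquad e^{r+1}=e^r-\mathcal MH_r.
\]
Each $e^r$ is admissible, so Lemma~\ref{lem:signed} applies. Together
with~\eqref{eq:approx} and~\eqref{eq:small}, it gives
\[
 \|H_r\|\le\Lambda\|e^r\|,\qquad
 \|e^{r+1}\|\le2\eta\Lambda\|e^r\|\le\tfrac12\|e^r\|.
\]
Hence $H=\sum_{r\ge0}H_r$ converges, and $\mathcal MH=f$.

It remains to check that $H\ge0$. If a function vanishes off $Z$, then
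its $i$th marginal vanishes wherever $f_i$ does. If each $e_i$ vanishes
wherever $f_i$ does, then $H[G,e]$ vanishes off $Z$. By induction, every
$H_r$ vanishes off $Z$. On $Z$, using~\eqref{eq:small} once more,
\[
 H\ge\frac1{2m}-\sum_{r\ge1}\|H_r\|\ge\frac1{2m}-4\Lambda^2\eta\ge0.
 \qedhere
\]
\end{proof}

\end{document}
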